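\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ent}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sq}{^{\otimes 2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Population Level Activity in Random Neural Networks\\ Beyond the Annealed Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the joint empirical measure of the spins and fields in an asymmetric Gaussian neural network. The initial state is uniform among the configurations whose spin--field statistics are close to a given law $\kappa$. MacLaurin, Silverstein and Vilanova found the limit when the volume of this set matches its annealed average to exponential order. We drop that assumption. Suppose that the activation is bounded and regular (such as $\tanh$), that $\kappa$ has finite variance and entropy, that the volume is not superexponentially small, and that the tolerance shrinks slowly enough. Then almost surely every limit point solves explicit self-consistent equations. They involve an order parameter of Parisi type, which determines the dynamics; we do not prove that it is unique in general. When $\kappa$ is a small smooth perturbation of the unconstrained product law, we prove convergence to a single limit. An example shows that this limit can differ from the annealed one.
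\end{abstract}

\section{Introduction}

We consider the following network, with neurons indexed by $j\in I_N=\{1,\dots,N\}$:
\begin{equation}\label{model}
dz^j_t=\big(-z^j_t/\tau+G^j_t\big)dt+\sigma_t\,dW^j_t,\qquad G^j_t=N^{-1/2}\sum_{k\in I_N}J^{jk}\lambda(z^k_t).
\end{equation}
The $J^{jk}$ are independent standard Gaussians and the $W^j$ are independent Brownian motions. Our subject is the double empirical measure
\[
\hat\mu^N=N^{-1}\sum_{j\in I_N}\delta_{(z^j_{[0,T]},\,G^j_{[0,T]})}
\]
when the initial state depends on $\mathbf J$. Such initial states are needed if one wants to know how the network leaves a specified region of its random landscape.

The mean-field theory of \eqref{model} goes back to Sompolinsky, Crisanti and Sommers \cite{SCS}. Rigorous work on dynamics of this type began with Ben Arous and Guionnet \cite{BG95,Gui}. Universality and rates of convergence were obtained by Dembo, Lubetzky and Zeitouni \cite{DLZ}, and recently by Arnese and Hu \cite{AH} and Touboul \cite{Tou}. These universality results take the initial state to be independent of the connections.

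Less is known about dependent initial states. Ben Arous and Guionnet \cite{BG97} treated symmetric dynamics started from equilibrium at high temperature. For spherical spin glasses, Dembo and Subag treated initial states near critical points \cite{DS20}. They later treated Gibbs initial states in the replica symmetric phase and, for generic mixtures, in the strictly one-step replica symmetry breaking phase \cite{DS25}. For the perceptron there is a non-rigorous replica calculation \cite{ABUZ}.

The closest work is that of MacLaurin, Silverstein and Vilanova \cite{MSV}. They draw the initial state of \eqref{model} uniformly from the set where the empirical law of $(z_0^j,G_0^j)$ is close to $\kappa$. Their Theorem 1 identifies the limit of $\hat\mu^N$, assuming that the volume $Z^N_{\mathbf J}$ of this set agrees with $\E Z^N_{\mathbf J}$ to exponential order. We call this the \emph{annealed assumption}. One expects it to be restrictive. For instance, if $\lambda(z_0)$ has nonzero mean then the fields contain a multiple of the row sums of $\mathbf J$. The annealed average can tilt these sums, but the choice of initial state cannot.

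The contributions of this paper are as follows.
\begin{itemize}
\item We replace the annealed assumption by the requirement that the volume is not superexponentially small. Every limit point of $\hat\mu^N$ is then the fixed point of an explicit map $\Phi_Q$, where $Q$ solves a static consistency equation (Theorem \ref{main}). No smallness or replica symmetry is assumed. The map of \cite{MSV} is the case $Q=0$.
\item When $\kappa$ is a small smooth perturbation of the unconstrained product law, we verify the volume condition and prove convergence to a single limit (Theorem \ref{weak}).
\item We give an example where the limit does not solve the equations of \cite{MSV} (Proposition \ref{example}). Thus the equations must change when the annealed assumption is removed.
\item The noise is allowed to vanish.
\end{itemize}
There are three restrictions. We take $\lambda$ bounded and regular, whereas \cite{MSV} allows it to be unbounded. The tolerance in the constraint must tend to zero slowly. Outside the setting of Theorem \ref{weak}, we do not decide which consistent $Q$ is selected.

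The proof uses the cavity method \cite{ASS} and Panchenko's ultrametricity and synchronization theorems \cite{Pan13,Pan18}. Two ideas are borrowed from the work of Chen and Mourrat \cite{CM} on the statics of non-convex spin glasses: describing subsequential limits by self-consistent order parameters, and obtaining uniqueness at weak coupling by contraction. The functional \eqref{functional} below is an entropic relative of the control representation of Auffinger and Chen \cite{AC}, with a marginal constraint as in the Schr\"odinger problem \cite{Leo}. Montanari and Zhou \cite{MZ} used stochastic control to describe atypical empirical laws of Gaussian projections.

\medskip
\textit{Notation:} $\Ent(\cdot\|\cdot)$ is relative entropy and $d_W$ is the $1$-Wasserstein distance. We use the Euclidean norm on vectors and the supremum norm on continuous paths. For a matrix, $\|\cdot\|$ is the operator norm, and $x\sq=x\otimes x$. For a law $\mu$ of spins and fields, $\mu_0$ is the law of $(z_0,G_0)$. Constants $C$ may change from line to line and never depend on $N$.

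\section{Outline of Model and Main Results}

As in \cite{MSV}, we run $M$ replicas with the same connections. Thus $z^j_t,G^j_t,W^j_t\in\R^M$, and $\lambda$ acts on each coordinate. We fix $T,\tau>0$ and assume throughout:
\begin{itemize}
\item[(A1)] $\sigma$ is bounded and measurable. The function $\lambda$ is $\mathcal C^2$, its level sets are Lebesgue-null, and $\lambda(z)$, $(1+|z|)\lambda'(z)$, $\lambda''(z)$ are bounded.
\end{itemize}
Almost sure statements hold for any joint law of the networks of different sizes.

\subsection{Assumptions on the Initial Conditions}

Fix $\kappa\in\mathcal P(\R^{2M})$, with first marginal $\kappa^{(1)}\in\mathcal P(\R^M)$. Let $Z^N_{\mathbf J}(\delta)$ be the Lebesgue measure of
\[
\big\{\mathbf z_0\in\R^{MN}:\ d_W(\hat\mu^N_0,\kappa)\le\delta\big\}.
\]
Given $\mathbf J$, the initial state is uniform on this set with $\delta=\delta_N$. The noise is independent of $\mathbf J$ and $\mathbf z_0$. This is Case 1 of \cite{MSV}. Our assumptions are:
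\begin{itemize}
\item[(A2)] $\kappa$ has finite second moments and a density of finite differential entropy.
\item[(A3)] There is $L<\infty$ such that $\mathbb P\big(Z^N_{\mathbf J}(\delta)\ge e^{-LN}\big)\to1$ for every $\delta>0$.
\end{itemize}
The hypotheses of \cite{MSV} on $Z^N_{\mathbf J}$ imply (A3). By (A1) and (A2), the matrix $V=\E^\kappa[\lambda(z_0)\sq]$ is invertible.

\subsection{Main Results}\label{results}

We first describe the state at time $0$. An \emph{order parameter} is a pair $Q=(q,\hat q)$ of nondecreasing maps from $(0,1]$ to the positive semidefinite $M\times M$ matrices, such that $\chi:=V-q(1)$ is positive definite. Let $D_Q$ be the set of continuity points of $Q$ in $(0,1)$. Under a reference law $P_0$, take the following four objects to be independent:
\begin{itemize}
\item $z_0\sim\kappa^{(1)}$;
\item two centered Gaussian processes $X_u$ and $h_u$, indexed by $u\in D_Q\cup\{1\}$, with covariances $q(u\wedge v)$ and $\hat q(u\wedge v)$;
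\item $G_0-X_1\sim\mathcal N(0,\chi)$.
\end{itemize}
Write $Y_u=(X_u,h_u)$ and $\F_u=\sigma(Y_v:v\le u)$. For a law $P$ of $(z_0,G_0,Y)$, let $H_u(P)$ be the relative entropy of $P$ with respect to $P_0$ on $\F_u$. Define
\begin{equation}\label{functional}
\I(P)=\Ent(P\|P_0)+\int_0^1H_u(P)\,\frac{du}{u^2}-\E^P[h_1\cdot\lambda(z_0)],
\end{equation}
with $\I(P)=\infty$ if the first term is infinite. Let $P_Q$ minimize $\I$ subject to $(z_0,G_0)\sim\kappa$. Under $P_Q$, put
\begin{equation}\label{mn}
m_u=\E[\lambda(z_0)\mid\F_u],\qquad n_u=\chi^{-1}\E[G_0-X_1\mid\F_u].
\end{equation}
We call $Q$ \emph{consistent} if
\begin{equation}\label{consistent}
q(u)=\E[m_u\sq]\quad\text{and}\quad\hat q(u)=\E[n_u\sq]\qquad\text{for all }u\in D_Q.
\end{equation}

We next describe the dynamics, for a consistent $Q$. Let $\mathcal M\subset L^2(P_Q)$ be the closed span of the coordinates of $\lambda(z_0)$ and of $m_u$, $u\in D_Q$. Define a linear map $\mathcal L:\mathcal M\to L^2(P_Q)$, coordinate by coordinate, through
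\[
\mathcal L\lambda(z_0)=G_0,\qquad \mathcal Lm_u=X_u.
\]
Write $\mathsf y=(z_0,G_0,(Y_u)_{u\in D_Q})$. Let $\mathcal U_Q$ be the set of laws of $(\mathsf y,z,G)$ such that $\mathsf y$ is distributed as under $P_Q$, and $z,G$ are square integrable random elements of $L^2([0,T],\R^M)$. For $\pi\in\mathcal U_Q$, let $\Pi$ be the orthogonal projection of $L^2(\pi)$ onto $\mathcal M$. Then $\Phi_Q(\pi)$ is the law of $(\mathsf y,z',G')$, where
\begin{equation}\label{Phi}
G'_t=\mathcal L\,\Pi\lambda(z_t)+\Gamma_t,\qquad dz'_t=(-z'_t/\tau+G'_t)\,dt+\sigma_t\,dW_t,\qquad z'_0=z_0.
\end{equation}
Here $\mathcal L\Pi\lambda(z_t)$ is a function of $\mathsf y$. The variables $\mathsf y,\Gamma,W$ are independent, and $\Gamma$ is centered Gaussian with
\[
\E[\Gamma_s\otimes\Gamma_t]=\E^\pi\big[(1-\Pi)\lambda(z_s)\otimes(1-\Pi)\lambda(z_t)\big].
\]

\begin{theorem}\label{main}
Assume (A1) and (A2).

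(i) For every order parameter, $P_Q$ exists and is unique. If $Q$ is consistent, then $\mathcal L$ is bounded and $\Phi_Q$ has a unique fixed point in $\mathcal U_Q$. The iterates of $\Phi_Q$ converge to it from any starting point. Write $\xi_Q$ for the law of the spins and fields under the fixed point.

(ii) Assume also (A3). There is a non-random sequence $\delta_N^*\to0$ such that, whenever $\delta^*_N\le\delta_N\to0$, the following holds almost surely. The volume $Z^N_{\mathbf J}(\delta_N)$ is positive for large $N$. The sequence $(\hat\mu^N)$ is relatively compact in $\mathcal P(\mathcal C([0,T],\R^M)^2)$ for $d_W$. Each of its limit points equals $\xi_Q$ for some consistent $Q$.
\end{theorem}

\begin{remark}
The parameter $Q=0$ is consistent exactly when $\lambda(z_0)$ and $G_0$ are centered under $\kappa$. Then $\mathcal M$ is spanned by $\lambda(z_0)$, and \eqref{Phi} is the usual Gaussian field conditioned on its initial value, as in \cite{MSV}. In general the field also remembers the hidden pairs $(m_u,X_u)$. If $Q$ is constant, then $\I(P)<\infty$ forces $Y=(X,h)$ to keep its Gaussian law. In this case $P_Q$ is the entropic optimal coupling of that law with $\kappa$, for the cost $\frac12(G_0-X)\cdot\chi^{-1}(G_0-X)-h\cdot\lambda(z_0)$.
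\end{remark}

\begin{theorem}\label{weak}
Assume (A1). Let $\nu\in\mathcal P(\R^M)$ have finite second moments and finite differential entropy, and put $V=\E^\nu[\lambda(z)\sq]$. There is $\epsilon_0>0$ with the following property. Let $\kappa$ have first marginal $\nu$, and density $e^{\psi(z,g)}$ with respect to $\nu\otimes\mathcal N(0,V)$. Suppose that $\psi$ is continuous, and that its $g$-derivatives of orders one to four are continuous and bounded by $\epsilon_0$.

Then (A2) and (A3) hold. Moreover there are a constant consistent $Q$ and a non-random sequence $\delta_N^*\to0$ such that $d_W(\hat\mu^N,\xi_Q)\to0$ almost surely whenever $\delta_N^*\le\delta_N\to0$.
\end{theorem}

\subsection{An Example Where the Annealed Equations Fail}

\begin{proposition}\label{example}
Let $M=1$, $\lambda=(1+\tanh)/2$, let $\sigma$ be constant, and let $\kappa=\mathcal N(0,1)\otimes\mathcal N(\theta,V)$. For all small $\theta\ne0$, Theorem \ref{weak} applies, and its limit is not a fixed point of the map of \cite{MSV}.
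\end{proposition}

\begin{proof}
Here $\psi=\theta g/V-\theta^2/(2V)$. The space $\mathcal M$ is spanned by the orthogonal variables $m$ and $\lambda(z_0)-m$, and $q=\E m^2\ge1/4$. Hence
\[
G_t=\alpha_tX+\beta_t(G_0-X)+\Gamma_t,\qquad\alpha_t=\frac{\E[\lambda(z_t)m]}q,\qquad\beta_t=\frac{\E[\lambda(z_t)(\lambda(z_0)-m)]}\chi.
\]
Since $X$ is centered, $\E G_t=\theta\beta_t$. A fixed point of the map of \cite{MSV} satisfies $\E G_t=\theta\,\E[\lambda(z_t)\lambda(z_0)]/V$, which here equals $\theta(q\alpha_t+\chi\beta_t)/V$. It therefore suffices to show that $\alpha\ne\beta$.

Put $\mathcal A=\lambda'(z_0)(G_0-z_0/\tau)+\sigma^2\lambda''(z_0)/2$. By It\^o's formula, $\alpha'_0=\E[m\mathcal A]/q$ and $\beta'_0=\E[(\lambda(z_0)-m)\mathcal A]/\chi$. As $\theta\to0$ we have $m\to1/2$ in $L^2$, by \eqref{mclose} below. The function $-z\lambda'(z)/\tau+\sigma^2\lambda''(z)/2$ is odd, and its sign is opposite to that of $\lambda(z)-1/2$. So $\alpha'_0\to0$, while $\beta'_0$ has a strictly negative limit.
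\end{proof}

\section{Proof Outline}

The proof has four stages. We (i) extract quenched large deviation principles along subsequences, without computing their rate functions. We then (ii) show that maximizers of a smoothly tilted entropy are approximated by finite cascades, and (iii) identify the limits of such cascades. Finally we (iv) replace the hard constraint by a tilt. The last stage works because the bounds in (ii) do not depend on the strength of the tilt.

\subsection{Large Deviations Along Subsequences}

Put $A=N^{-1/2}\mathbf J$, and recall that $\mathbb P(\|A\|>5/2)$ is exponentially small. Let $\HH=\R^M\oplus L^2([0,T],\R^M)$, with a fixed orthonormal basis extending that of $\R^M$. A neuron is described by $\omega=(z_0,w,g)$. Here $g=(G_0,G_{[0,T]})\in\HH$, and $w$ is the continuous path $w_t=\int_0^te^{-(t-s)/\tau}\sigma_s\,dW_s$. Let $\mathcal E$ be the space of such triples, and define on it
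\[
z_t=e^{-t/\tau}z_0+w_t+\int_0^te^{-(t-s)/\tau}G_s\,ds,\qquad\Lambda(\omega)=\big(\lambda(z_0),\lambda(z_{[0,T]})\big)\in\HH.
\]
Then \eqref{model} reads $g^j=\sum_kA^{jk}\Lambda(\omega^k)$. Until the Appendix we regard $\hat\mu^N$ and $\xi_Q$ as elements of $\mathcal P(\mathcal E)$. We metrize weak convergence by the Wasserstein distance with the cost truncated at $1$. If $\|A\|\le3$, then $\hat\mu^N$ lies in the closed set
\[
\mathcal P_*=\Big\{\mu:\int|\mathsf pg|^2d\mu\le9\int|\mathsf p\Lambda|^2d\mu\ \text{ for all orthogonal projections $\mathsf p$ of }\HH\Big\}.
\]
In particular $\int|g|^2d\mu\le C_0$ on $\mathcal P_*$, for a constant $C_0$.

Let $\nu\in\mathcal P(\R^M)$ have a density, and let $p_\nu$ be the product of $\nu$ and the law of $w$. Let $\mathsf P^N_A$ be the law of $\hat\mu^N$, given $A$, when the pairs $(z_0^j,w^j)$ are independent with law $p_\nu$.

\begin{lemma}\label{profile}
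(i) Every subsequence has a further subsequence along which $\mathsf P^N_A$ almost surely satisfies a large deviation principle, with a non-random good rate function $-\s$. The exceptional null set does not depend on the subsequence. Multiplying $A$ by $\sqrt{N/(N+1)}$ does not change $\s$. We call $\s$ a \emph{profile} for $\nu$.

(ii) Let $\s,\s'$ be profiles for $\nu,\nu'$ along the same subsequence. Suppose that the $z_0$-marginal $\alpha$ of $\mu$ has a finite mean, and finite relative entropy with respect to $\nu$ and $\nu'$. Then
\[
\s(\mu)+\Ent(\alpha\|\nu)=\s'(\mu)+\Ent(\alpha\|\nu').
\]
Moreover, for any $\eta>0$, the large deviation lower bound at $\mu$ remains true if one also requires $d_W(\hat\mu^N_0,\mu_0)\le\eta$.
\end{lemma}

A \emph{potential} is a continuous function $\Xi(z_0,G_0)$ such that $\Xi(\cdot,0)$ is bounded and the $G_0$-derivatives of orders one to three are bounded and continuous. We write $\nabla\Xi$ for the gradient in $G_0$. A \emph{smooth functional} is a map $F(\mu)=f(\int\Xi^1d\mu,\dots,\int\Xi^nd\mu)$, where the $\Xi^i$ are potentials and $f\in\mathcal C^2$ has bounded first and second derivatives. Its derivative at $\mu$ is the potential $F'(\mu)=\sum_i\partial_if\,\Xi^i$.

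Fix a convergence determining sequence $(f_i)$ of continuous functions on $\mathcal E$, such that each $f_i$ and its first two $g$-derivatives are bounded by $1$. For example, take rescaled finite products of the functions $\exp(-|z_0-z_0'|-\|w-w'\|-|g-g'|^2)$, with $\omega'$ in a countable dense set. Put
\[
\rho(\mu,\mu')=\sum_i2^{-i}\Big(\int f_i\,d(\mu-\mu')\Big)^2.
\]

\subsection{Cascades}

A \emph{cascade} with $k$ levels is specified by the following data:
\begin{itemize}
\item nondecreasing paths $\sC(u)$ of trace class covariances on $\HH$ and $\hat q(u)$ of covariances on $\R^M$, constant on each $[i/k,(i+1)/k)$ and continuous at $1$;
\item a trace class covariance $\bar\sC\ge\sC(1)$, a symmetric matrix $\bar c$, and a potential $\Xi$.
\end{itemize}
Let $q(u)$ and $\bar V$ be the $\R^M$-blocks of $\sC(u)$ and $\bar\sC$. We require $\chi:=\bar V-q(1)>0$.

Under a reference law, with expectation $\E_0$, take four independent objects: $(z_0,w)\sim p_\nu$; centered Gaussian processes $g_u$ and $h_u$ with covariances $\sC(u\wedge v)$ and $\hat q(u\wedge v)$; and $g-g_1\sim\mathcal N(0,\bar\sC-\sC(1))$. Let $X_u$ be the $\R^M$-component of $g_u$. Put $Y_u=(X_u,h_u)$ and $\G_u=\sigma(g_v,h_v:v\le u)$. Define
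\begin{align*}
\tilde\Xi&=\Xi+\tfrac12\lambda(z_0)\cdot(\bar c-\hat q(1))\lambda(z_0),\\
\Psi_{k-1}(y)&=\log\E_0\big[e^{\tilde\Xi+h_1\cdot\lambda(z_0)}\mid Y_1=y\big],\\
\Psi_{i-1}(y)&=\tfrac ki\log\E_0\big[e^{\frac ik\Psi_i(Y_{i/k})}\mid Y_{(i-1)/k}=y\big],\qquad1\le i<k.
\end{align*}
The law of the cascade has density
\begin{equation}\label{density}
\exp\Big(\tilde\Xi(z_0,G_0)+h_1\cdot\lambda(z_0)-\frac1k\sum_{i=0}^{k-1}\Psi_i(Y_{i/k})\Big)
\end{equation}
with respect to the reference law. This is the product of the transition densities $e^{\frac ik(\Psi_i-\Psi_{i-1})}$ and $e^{\tilde\Xi+h_1\cdot\lambda(z_0)-\Psi_{k-1}}$. We write $\pi$ for the resulting law of $\omega$, and define $m_u,n_u$ by \eqref{mn}. Differentiating the recursion gives $n_{i/k}=\nabla_x\Psi_i(Y_{i/k})=\E[\nabla\Xi\mid\G_{i/k}]$. Also $m_u=\E[\lambda(z_0)\mid\G_u]$.

We use three properties of cascades.

\emph{Integration by parts.} Let $\ell$ be a linear functional of $g$ and $(g_u)$, and let $\partial_\ell$ be the derivative in the corresponding Cameron--Martin direction. For a regular test function $\phi$, \eqref{density} gives
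\begin{equation}\label{IBP}
\E[\ell\phi]=\E[\partial_\ell\phi]+\E\Big[\phi\Big(\Cov_0(\ell,G_0)\cdot\nabla\Xi-\int_0^1\Cov_0(\ell,X_u)\cdot n_u\,du\Big)\Big].
\end{equation}

\emph{Minimality.} Form $\I$ from $(q,\hat q,\bar V)$, with $\nu$ in place of $\kappa^{(1)}$. On laws with $(z_0,G_0)\sim\kappa$, the latter change only adds the constant $\Ent(\kappa^{(1)}\|\nu)$. Let $P^*$ be the law of $(z_0,G_0,Y)$ in the cascade. Then, whenever $\I(P)<\infty$,
\begin{equation}\label{minimal}
\I(P^*)-\E^{P^*}\tilde\Xi\le\I(P)-\E^P\tilde\Xi.
\end{equation}
Indeed, finiteness forces $Y_0$ to have its reference law. Summation by parts then shows that the right side equals $-\E_0\Psi_0(Y_0)$ plus the mean relative entropies of the transitions of $P$ with respect to those of $P^*$. The $i$th transition has weight $k/i$, and the last one has weight $1$.

\emph{Ruelle representation.} Take a Ruelle probability cascade with parameters $1/k,\dots,(k-1)/k$. Attach independent copies of the increments of $(g_u,h_u)$ to the vertices of its tree. Sample a leaf $\alpha$ together with $(z_0,w,g-g_1)$, reweight by $e^{\tilde\Xi+h_1\cdot\lambda(z_0)}$, and denote the resulting Gibbs average by $\langle\cdot\rangle$. Then, for bounded $f,f'$ and $0\le i<k$,
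\begin{equation}\label{RPC}
\E\big\langle f(\omega^1)f'(\omega^2)1\{\alpha^1\wedge\alpha^2=i\}\big\rangle=\frac1k\,\E\big[\E[f\mid\G_{i/k}]\,\E[f'\mid\G_{i/k}]\big].
\end{equation}
This is the standard invariance formula; see \cite[Chapters 2 and 4]{Pan13} or \cite[Chapter 14]{Tal}.

For an operator $\mathsf B$ on $\HH$, put $\|\mathsf B\|_*=\sum_{i,i'}2^{-i-i'}|\mathsf B_{ii'}|$. The \emph{defect} of a cascade is
\[
\big\|\bar\sC-\E\Lambda\sq\big\|_*+\int_0^1\Big(\big\|\sC(u)-\E\big[\E[\Lambda\mid\G_u]\sq\big]\big\|_*+\big\|\hat q(u)-\E n_u\sq\big\|\Big)du.
\]
A sequence of cascades is \emph{$B$-regular} if its defects tend to $0$ and, eventually,
\[
\|\chi^{-1}\|+\|\hat q(1)\|+\|\bar c\|+\E|n_1|^2\le B.
\]

\begin{proposition}\label{cavity}
Let $\s$ be a profile for $\nu$, and let $\mu\in\mathcal P_*$. For $l\ge1$, let $F_l$ be a smooth functional, let $\epsilon_l>0$, and let $\mu_l$ maximize $\s+F_l-\epsilon_l\rho(\cdot,\mu)$. Put $\Xi_l=F_l'(\mu_l)$. Suppose that
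\[
\epsilon_l\to0,\quad\mu_l\to\mu,\quad\s(\mu_l)\ge-L',\quad|\nabla\Xi_l|\le K,\quad\sup_l\int|\Xi_l(z_0,0)|\,d\mu_l<\infty.
\]
Then there is a $B$-regular sequence of cascades, with potentials $\Xi_l$ and matrices $\bar c_l=\int(\nabla^2\Xi_l+(\nabla\Xi_l)\sq)\,d\mu_l$, such that $\pi_l\to\mu$ and $\int\Xi_l\,d(\pi_l-\mu_l)\to0$. The constant $B$ depends only on $\nu$, $L'$ and the parameters of \eqref{model}. In particular it does not depend on $K$.
\end{proposition}

\begin{proposition}\label{closure}
Assume (A2) and $\Ent(\kappa^{(1)}\|\nu)<\infty$. Consider a $B$-regular sequence of cascades, and put $e_l=\int\Xi_l\,d\kappa-\int\Xi_l\,d\pi_l$.

(i) $\limsup_le_l\le C_1$, where $C_1$ depends on the sequence only through $B$.

(ii) If $\pi_l\to\mu$, $\mu_0=\kappa$ and $\liminf_le_l\ge0$, then $\mu=\xi_Q$ for a consistent $Q$. This $Q$ is a pointwise limit of a subsequence of $(q_l,\hat q_l)$.
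\end{proposition}

\subsection{The Constrained System}

Let $U(z)=\sqrt{1+|z|}+\mathrm{const}$, normalized so that $\nu_*=e^{-U}dz$ is a probability measure. For a profile $\s$ for $\nu_*$, define
\[
\tilde\s(\mu)=\s(\mu)+\int U(z_0)\,d\mu,\qquad\mathsf v(\delta)=\max\big\{\tilde\s(\mu):d_W(\mu_0,\kappa)\le\delta\big\}.
\]
The constraint set is weakly closed. The map $\mu\mapsto\int U\,d\mu$ is bounded and continuous on it, because $U$ is sublinear. Let $\mathcal N_\delta$ be the set of maximizers of these problems, over all profiles and all radii in $(0,\delta]$.

\begin{lemma}\label{window}
Assume (A2) and (A3). For every profile, $\mathsf v$ is finite and continuous on $(0,1)$. If $\mu^{(i)}\in\mathcal N_{\delta_i}$ with $\delta_i\to0$ and $\mu^{(i)}\to\mu$, then $\mu=\xi_Q$ for a consistent $Q$.
\end{lemma}

\section{Proofs}

Section \ref{s:reg} contains the basic estimates. Sections \ref{s:cav} and \ref{s:clo} prove Propositions \ref{cavity} and \ref{closure}. Sections \ref{s:con} and \ref{s:weak} complete the proofs of the two theorems.

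\subsection{Regularity Estimates and Compactness}\label{s:reg}

If $\ell$ is a centered Gaussian under $P_0$, the entropy inequality applied to $\ell^2/(4\E^{P_0}\ell^2)$ gives
\begin{equation}\label{ent}
\E^P\ell^2\le\big(4\Ent(P\|P_0)+2\big)\,\E^{P_0}\ell^2.
\end{equation}
In particular,
\begin{equation}\label{coercive}
\I(P)\ge\tfrac12\Ent(P\|P_0)-C(1+\|\hat q(1)\|).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $\gamma$ be the law of $Y$ under $P_0$. By (A2), $\I(\kappa\otimes\gamma)<\infty$. By \eqref{coercive}, the densities of a minimizing sequence are weakly relatively compact in $L^1(P_0)$. The entropies in $\I$ are lower semicontinuous, and the last term converges by \eqref{ent}. So a minimizer exists, and it is unique by strict convexity.

Let $Q$ be consistent. The Gram matrix of $(\lambda(z_0),(m_u))$ under $P_Q$ then equals the covariance of $(G_0,(X_u))$ under $P_0$. By \eqref{ent}, $\mathcal L$ is well defined and bounded.

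On laws of $(\mathsf y,z)$, use the complete metric whose square is $\inf\int_0^Te^{-bt}\,\E|z_t-\tilde z_t|^2dt$. The infimum is over couplings with the same $\mathsf y$. Given such a coupling, take $(\Gamma,\tilde\Gamma)$ jointly Gaussian, with the second moments of $((1-\Pi)\lambda(z),(1-\Pi)\lambda(\tilde z))$, and use the same $W$. Then
\[
\E|G'_t-\tilde G'_t|^2\le C\,\E|z_t-\tilde z_t|^2,\qquad|z'_t-\tilde z'_t|^2\le T\int_0^t|G'_s-\tilde G'_s|^2ds.
\]
Thus $\Phi_Q$ multiplies the squared distance by at most $C/b$, and it is a contraction for large $b$. The first bound shows that the fields of the iterates converge as well.
\end{proof}

\begin{lemma}\label{jump}
Replacing $Q(1)$ by $Q(1-)$ affects neither consistency nor $\xi_Q$.
\end{lemma}

\begin{proof}
The conditional law of $Y_1$ given $\mathsf y$ enters only the first and last terms of $\I$. The optimal choice is its $P_0$-version, with $h_1$ shifted by $(\hat q(1)-\hat q(1-))\lambda(z_0)$. What remains is the functional of the modified parameter, up to a constant. For this choice, $\chi^{-1}\E[G_0-X_1\mid\mathsf y]=(V-q(1-))^{-1}(G_0-X_{1-})$. So $n_u$ is also unchanged.
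\end{proof}

\begin{proof}[Proof of Lemma \ref{profile}]
Take two networks with the same noise and with $\|A\|,\|\tilde A\|\le3$. Gronwall's inequality gives
\begin{equation}\label{gronwall}
N^{-1}\sum_j|g^j-\tilde g^j|^2\le C\|A-\tilde A\|^2+CN^{-1}\sum_j\big(|z_0^j-\tilde z_0^j|\wedge1\big).
\end{equation}

(i) If $(z_0,w)$ ranges over a compact set and $g$ over a bounded set, then $\Lambda$ ranges over a relatively compact set. By the definition of $\mathcal P_*$, a subset of $\mathcal P_*$ is therefore tight as soon as its $(z_0,w)$-marginals are. Exponential tightness in Sanov's theorem now gives non-random compact sets $\mathcal K_b\subset\mathcal P_*$ with $\mathsf P^N_A(\mathcal K_b^c)\le e^{-bN}$ whenever $\|A\|\le3$.

For $F$ bounded and continuous on $\mathcal P_*$, let $\varphi_N(F)=N^{-1}\log\int e^{NF}d\mathsf P^N_A$. Let $\bar\varphi_N(F)$ be its mean given $\|A\|\le3$. If $F$ is Lipschitz, then by \eqref{gronwall} $\varphi_N(F)$ is a $CN^{-1/2}$-Lipschitz function of $\mathbf J$ on this event. So $\varphi_N(F)-\bar\varphi_N(F)\to0$ almost surely, by Gaussian concentration. Lipschitz functions are dense in the separable spaces $\mathcal C(\mathcal K_b)$, so this holds for all $F$ outside a single null set.

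Choose one realization outside the null set, and extract a large deviation principle for it \cite[Lemma 4.1.23]{DZ}. By Varadhan's lemma, every $\bar\varphi_N(F)$ converges along the extracted subsequence. Bryc's theorem \cite[Theorem 4.4.2]{DZ} gives the same principle for all other such realizations. The rescaling of $A$ is negligible by \eqref{gronwall}.

(ii) Given its empirical measure, $\mathbf z_0$ is a uniformly random arrangement of $N$ points, whatever the reference measure. Combine the lower bound at $\mu$ with Sanov's upper bound at $\alpha$. This gives a list of $N$ points, with empirical measure within $r$ of $\alpha$, whose random arrangement puts $\hat\mu^N$ within $r$ of $\mu$ with probability at least
\[
\exp\big(N(\s(\mu)+\Ent(\alpha\|\nu)-o(1))\big),
\]
as $N\to\infty$ and then $r\to0$. Any other list within $r$ of $\alpha$ can be matched with this one. By \eqref{gronwall}, it puts $\hat\mu^N$ within $C\sqrt r$ of $\mu$ with at least the same probability.

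The lists within $d_W$-distance $r$ of $\alpha$ have $\nu'^{\otimes N}$-probability at least $e^{-N(\Ent(\alpha\|\nu')+o(1))}$, by a change of measure and the law of large numbers. This proves one inequality, and the other follows by symmetry. The last claim follows from the same construction, since the second moment of $G_0$ is bounded on $\mathcal P_*$.
\end{proof}

We next add a neuron with label $0$. Consider a network of $N+1$ neurons, whose matrix has entries of variance $1/(N+1)$. Let $A$ be the minor indexed by $I_N$. Let $a,b\in\R^N$ be the off-diagonal parts of column $0$ and row $0$. Write $\bar\omega^j$ for the neurons of the full network, and $\omega^j$ for those of the network with matrix $A$.

\begin{lemma}\label{add}
Fix $A$ with $\|A\|\le3$, and fix $(z_0^j,w^j)_{j\in I_N}$. The following hold uniformly in these data and in $(z_0^0,w^0)$.

(i) $\sum_{j\in I_N}|\bar g^j-g^j|^2\le C|a|^2$.

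(ii) Let $y\in\R^N$ be non-random with $|y|\le\sqrt N$. Let $\phi:\mathcal E\to\R$ have a $g$-derivative that is bounded by $1$ and $1$-Lipschitz in $g$. Then $|\sum_jy_j(\phi(\bar\omega^j)-\phi(\omega^j))|$ is bounded by a function of $a$ with subexponential norm at most $C$.

(iii) $\bar g^0-\sum_jb^j\Lambda(\omega^j)\to0$ in probability.
\end{lemma}

\begin{proof}
We may treat each of the $M$ coordinates separately. Neuron $0$ acts on the others through the input $a\ell_t$, where $\ell_t=\lambda(\bar z^0_t)$ is bounded. Gronwall's inequality gives (i).

The linearized response of the fields to this input is $\dot G_t=a\ell_t+\int_0^t\mathsf B(t,s)a\,\ell_s\,ds$. The matrices $\mathsf B(t,s)$ have norm at most $C$ and do not depend on $a$, $b$ or $\ell$. The response $\dot z_t$ of the spins has a similar integral form. Put
\[
\eta_j^2=(a^j)^2+\iint_{s\le t}(\mathsf B(t,s)a)_j^2\,ds\,dt,\qquad S=\Big(N\sum_j\eta_j^4\Big)^{1/2}.
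\]
Then $|\dot g^j|+\sup_t|\dot z^j_t|\le C\eta_j$. Since $\|\eta_j\|_{L^p}\le C\sqrt{p/N}$, we have $\|S\|_{L^p}\le Cp$ for $p\ge2$. As $\lambda''$ is bounded, Gronwall's inequality bounds the Euclidean norm of the linearization error by $C(\sum_j\eta_j^4)^{1/2}=CS/\sqrt N$, uniformly in time.

The sum in (ii) therefore differs from $\sum_jy_j\,D_g\phi(\omega^j)\dot g^j$ by at most $CS+C\sum_j|y_j|\eta_j^2\le CS$. After bounding $|\ell|$, this linear term is dominated by integrals of absolute values of Gaussian linear forms in $a$. Their standard deviations have total integral at most $C$. This proves (ii).

Similarly, $b\cdot(\lambda(\bar z_t)-\lambda(z_t))$ differs from $b\cdot(\lambda'(z_t)\dot z_t)$ by at most $C|b|S/\sqrt N$. The latter quantity is dominated by an integral of terms $|b\cdot\mathsf B'a|$, with non-random $\|\mathsf B'\|\le C$. Since $a$ and $b$ are independent, $\E(b\cdot\mathsf B'a)^2\le C/N$. The diagonal entry is negligible, and (iii) follows.
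\end{proof}

\subsection{The Cavity Equations}\label{s:cav}

We use the following result of Panchenko \cite[Theorems 3 and 4]{Pan18}, \cite[Chapter 2]{Pan13}. Let $(R^{rr'})_{r,r'\ge1}$ be a bounded, weakly exchangeable, positive semidefinite array of $d\times d$ blocks, with non-random diagonal blocks. Call $\mathsf k$ a \emph{kernel} if it is a finite product of functions $R\mapsto\sum_{i,i'}y_iy_{i'}(R_{ii'})^p$, with $y$ rational and $p$ a positive integer. Suppose that for every kernel and every bounded function $f$ of $(R^{rr'})_{r,r'\le n}$,
\begin{equation}\label{GG}
\E[f\,\mathsf k(R^{1,n+1})]=\frac1n\E f\;\E\mathsf k(R^{12})+\frac1n\sum_{r=2}^n\E[f\,\mathsf k(R^{1r})].
\end{equation}
Then $(R^{rr'})_{r\ne r'}$ has the law of $(\Sigma(u^{rr'}))_{r\ne r'}$. Here $\Sigma$ is a nondecreasing right-continuous path of symmetric positive semidefinite matrices, and $(u^{rr'})$ is the Ruelle overlap array with uniform marginals. For every $k$, $(\lfloor ku^{rr'}\rfloor)$ is the array of branching levels of the Ruelle cascade used in \eqref{RPC}. The path $\Sigma$ is determined by the law of $R^{12}$, so the result extends to countably many coordinates.

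\begin{proof}[Proof of Proposition \ref{cavity}]
Fix a large $l$, and write $F,\Xi,\epsilon,\bar c$ without the index. Let $N\to\infty$ along the subsequence of $\s$. Constants $C_K$ may depend on $K$, but not on $l$.

\emph{Step 1: a perturbed Gibbs measure.} Put $H=F-\epsilon\rho(\cdot,\mu)-\epsilon\rho(\cdot,\mu_l)$. Then $\mu_l$ is the unique maximizer of $\s+H$.

Let $\psi_1,\psi_2,\dots$ list the coordinates of $\nabla\Xi$ and $\Lambda$. In the setting of Lemma \ref{add}, define $v_i=(N+1)^{-1/2}(\psi_i(\omega^j))_j\in\R^{N+1}$, with entry $0$ equal to zero. Define $\bar v_i$ in the same way from all $N+1$ neurons $\bar\omega^j$. The overlap of two configurations is $R^{12}_{ii'}=v^1_i\cdot v^2_{i'}$.

Enumerate the kernels in finitely many coordinates as $\mathsf k_\theta$. Let $\sg_\theta(v)$ be independent Gaussian polynomials with covariances $\mathsf k_\theta(R^{12})$. Each is a standard Gaussian tensor over $\R^{N+1}$, paired with a tensor product of factors $\sum_iy_iv_i^{\otimes p}$. Put $\sg=\sum_\theta c_\theta x_\theta\sg_\theta$, with parameters $x_\theta\in[1,2]$. The constants $c_\theta>0$ decrease so fast that all series below converge. The injective norm of a Gaussian tensor of fixed order has mean $O(\sqrt N)$. So, with probability tending to one,
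\begin{equation}\label{pert}
\sum_i|\nabla_{v_i}\sg|+\sum_{i,i'}\|\nabla_{v_i}\nabla_{v_{i'}}\sg\|\le\sqrt N\log N\qquad\text{whenever }\sup_i|v_i|\le\sup_i\|\psi_i\|_\infty.
\end{equation}
Let $\langle\cdot\rangle_N$ and $\langle\cdot\rangle_{N+1}$ be the Gibbs measures, relative to products of $p_\nu$, with Hamiltonians
\[
NH(\hat\mu^N)+N^{1/3}\sg(v)\qquad\text{and}\qquad(N+1)H(\hat\mu^{N+1})+N^{1/3}\sg(\bar v).
\]
The law $\E\langle\cdot\rangle_{N+1}$ of any number of samples is invariant under permutations of the neurons. In estimates we may assume \eqref{pert} and $\|A\|\le3$.

An event that is exponentially unlikely without $\sg$ remains negligible with it. Indeed, the perturbation multiplies the numerator by $e^{O(N^{2/3})}$ in mean, and the denominator is bounded below by Jensen's inequality. Hence $\hat\mu^N\to\mu_l$ in probability under $\E\langle\cdot\rangle_N$. So $R^{11}$ converges to a non-random limit. Its $\Lambda$-block converges in trace norm to $\bar\sC:=\int\Lambda\sq d\mu_l$.

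\emph{Step 2: the overlaps.} Let $\varphi$ be the logarithm of the partition function of $\langle\cdot\rangle_N$, and condition on $\|A\|\le3$. Its fluctuations in $\sg$ are $O(N^{1/3})$. By \eqref{gronwall} and Gaussian interpolation, its mean over $\sg$ is $O(\sqrt N)$-Lipschitz in $\mathbf J$. Thus $\E|\varphi-\E\varphi|=o(N^{2/3})$, uniformly for $x_\theta\in[0,3]$.

Also $\varphi$ is convex in $x_\theta$, and $|\partial_{x_\theta}\E\varphi|=O(N^{2/3})$. As in \cite[Section 3.2]{Pan13}, it follows that $\E\langle|\sg_\theta-\E\langle\sg_\theta\rangle_N|\rangle_N=o(N^{1/3})$ on average over the parameters. We integrate by parts and use the convergence of $R^{11}$. For a suitable non-random choice of parameters at each $N$, every limit of the overlap array then satisfies \eqref{GG}.

Pass to such a limit, with path $\Sigma$. Let $\sC(u)$ and $\hat q(u)$ be the diagonal blocks of $\Sigma(u)$ belonging to $\Lambda$ and $\nabla\Xi$. Positive semidefiniteness of the array gives $\sC(u)\le\bar\sC$. We claim that
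\begin{equation}\label{gap}
\bar V-q(u)\ge\theta_0\,\mathrm{Id}\quad\text{for all }u<1,\qquad\text{where }\theta_0=\theta_0(\nu,L')>0.
\end{equation}
Near $\mu_l$, the unperturbed Gibbs measure has density at most $e^{(L'+1)N}$ with high probability. For a unit vector $e$, (A1) shows that $e\cdot\lambda(z)$ has no atoms under $\nu$. By Dini's theorem, $\iint e^{-t|e\cdot(\lambda(z)-\lambda(z'))|^2}d\nu\,d\nu\to0$ as $t\to\infty$, uniformly in $e$. Chernoff's inequality then gives $\theta_0$ such that the event
\[
\sum_j\big|e\cdot(\lambda(z_0^{1,j})-\lambda(z_0^{2,j}))\big|^2\le2\theta_0N
\]
has $\nu^{\otimes2N}$-probability at most $e^{-(2L'+3)N}$. This event is therefore negligible for two Gibbs samples, which proves \eqref{gap}.

\emph{Step 3: adding a neuron.} Define the cavity fields
\[
g=\sum_jb^j\Lambda(\omega^j),\qquad h=\sum_ja^j\nabla\Xi(\omega^j).
\]
They are independent Gaussian processes, and their covariances are the two diagonal blocks of the overlap. Write $(z_0,w)$ for the data of neuron $0$, and $G_0$ for the $\R^M$-component of $g$. The difference of the two Hamiltonians has three parts.

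For the part coming from $F$, note that $\bar G^j_0-G^j_0=a^j\lambda(z_0)$. By Taylor's formula and $\hat\mu^N\to\mu_l$, this part equals
\[
\mathrm{const}+\Xi(z_0,G_0)+h\cdot\lambda(z_0)+\tfrac12\lambda(z_0)\cdot c'\lambda(z_0)+o(1),\qquad c'=\int\nabla^2\Xi\,d\mu_l.
\]
The error tends to zero in probability under $\E\langle\cdot\rangle_N\otimes p_\nu$. It is dominated by a multiple of $1+|a|^2$ plus absolute values of finitely many Gaussians of bounded variance. So each of its exponential moments stays bounded.

The part coming from the terms in $\rho$ has the form $\epsilon\Delta$. By Lemma \ref{add}(ii), $|\Delta|$ is bounded by a variable of subexponential norm at most $C$, uniformly in the configuration.

For the perturbation, expand $\sg(\bar v)-\sg(v)$ to second order. By \eqref{pert} and Lemma \ref{add}(ii), the linear term in the entries $j\in I_N$ has subexponential norm $O(N^{-1/2}\log N)$. By Lemma \ref{add}(i), so does the remainder. The derivative of $\sg$ in entry $0$ is Gaussian with bounded variance, and it is independent of $\langle\cdot\rangle_N$. It contributes $O(N^{-1/2})$. All three terms remain negligible after multiplication by $N^{1/3}$.

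Let $\tilde p$ be the probability measure proportional to $\exp(\Xi(z_0,0)+\frac12\lambda(z_0)\cdot c'\lambda(z_0))\,p_\nu$. Put $\langle\cdot\rangle'=\langle\cdot\rangle_N\otimes\tilde p$ and
\[
\Theta=\Xi(z_0,G_0)-\Xi(z_0,0)+h\cdot\lambda(z_0),\qquad\mathsf d_\epsilon=\frac{e^{\Theta+\epsilon\Delta}}{\langle e^{\Theta+\epsilon\Delta}\rangle'},\qquad\mathsf d_0=\frac{e^{\Theta}}{\langle e^{\Theta}\rangle'}.
\]
We have shown that $\langle\cdot\rangle_{N+1}$ and $\langle\,\cdot\,\mathsf d_\epsilon\rangle'$ differ by $o(1)$ in mean total variation. Now $|\Theta|\le K|G_0|+C|h|$, and $h$ has variance at most $K^2$. By the inequalities of H\"older and Jensen,
\begin{equation}\label{weights}
\|\mathsf d_\epsilon-\mathsf d_0\|_{L^2}\le C_K\epsilon,\qquad\|\mathsf d_0\|_{L^2}\le C_K,\qquad\E\,\mathsf d_\epsilon\ge1/C_K.
\end{equation}
These expectations are over the new row and column only. The bounds are uniform in $A$, $\sg$ and the configuration.

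\emph{Step 4: consistency.} Averages against $\mathsf d_0$ are continuous functionals of the law of the overlap array. To see this, truncate $\Theta$ and approximate the reciprocal of the denominator by polynomials, as in \cite[Theorem 1.3]{Pan13}. The cavity fields are tight in $\HH$, because their covariance converges in trace norm.

Let $\E^k$ denote the cascade with data $\sC(\lfloor ku\rfloor/k)$, $\hat q(\lfloor ku\rfloor/k)$, $\bar\sC$, $\bar c$ and $\Xi$. Its overlap array converges to the one above as $k\to\infty$. In the Ruelle representation of that array, each sample has its own independent part of $h$, of covariance $\int(\nabla\Xi)\sq d\mu_l-\hat q(1-1/k)$. Integrating it out produces exactly $\tilde\Xi$.

Let $f,f'$ be continuous and bounded by $1$, and let $\vartheta$ be a bounded continuous function of the overlap. By \eqref{RPC}, \eqref{weights} and Lemma \ref{add},
\begin{multline}\label{cav}
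\limsup_N\Big|\E\big\langle f(\bar\omega^{1,0})f'(\bar\omega^{2,0})\vartheta(R^{12})\big\rangle_{N+1}-\lim_k\int_0^1\vartheta(\Sigma(u))\,\E^k\big[\E^k[f|\G_u]\,\E^k[f'|\G_u]\big]du\Big|\\
\le C_K\epsilon\int_0^1|\vartheta(\Sigma(u))|\,du.
\end{multline}
By Lemma \ref{add}(i), it does not matter whether $R^{12}$ is computed from $v$ or from $\bar v$.

Take $f'=\vartheta=1$. By symmetry between the neurons, $|\int f\,d\mu_l-\lim_k\E^kf|\le C_K\epsilon$. If $f$ is any bounded continuous function of $z_0$ alone, \eqref{weights} gives the sharper bound
\[
C_K\epsilon\int|f|\,d\tilde p\le C_K\epsilon\int|f|\,d\mu_l.
\]
H\"older's inequality in the Ruelle representation gives $\E^k|G_0|^4\le C_K$. By truncation, the error is at most $C_K\sqrt\epsilon$ for continuous $f$ with $|f|\le K|G_0|$. Truncation also gives $\limsup_k\E^k|G_0|^2\le C_0+C_K\sqrt\epsilon$.

Let $\pi_l$ come from $\E^k$ with $k=k_l$ large enough. Then $\pi_l\to\mu$. Writing $\Xi_l=\Xi_l(\cdot,0)+(\Xi_l-\Xi_l(\cdot,0))$, we also get $\int\Xi_l\,d(\pi_l-\mu_l)\to0$.

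Next put $D^k_{ii'}(u)=\E^k[\E^k[\psi_i|\G_u]\,\E^k[\psi_{i'}|\G_u]]$. These paths are nondecreasing, so a subsequence converges pointwise to a path $D$. We take $k_l$ in this subsequence. Let $\varrho(R)=\sum_i2^{-i}R_{ii}$. Both $\Sigma$ and $D$ are constant on any open interval where $\varrho(\Sigma(u))$ is constant. Hence they are almost everywhere functions of $\varrho(\Sigma(u))$.

By symmetry between the neurons, the Gibbs average in \eqref{cav} is the same for the triples $(\psi_i,\psi_{i'},\vartheta\circ\varrho)$ and $(1,1,R_{ii'}\,\vartheta\circ\varrho)$. Since the continuous function $\vartheta:\R\to\R$ is arbitrary,
\begin{equation}\label{pointwise}
|D_{ii'}(u)-\Sigma_{ii'}(u)|\le C_K\epsilon\qquad\text{for almost every }u.
\end{equation}
So the defects tend to zero if $k_l$ is large enough.

\emph{Step 5: bounds independent of $K$.} Take $l$ so large that all errors above are at most $1$, and then take $k$ large. By \eqref{gap}, $\|\chi^{-1}\|\le1/\theta_0$. The function $\Psi_{k-1}(x,h)+\frac12x\cdot\chi^{-1}x$ is convex in $x$, being a logarithmic Laplace transform. So \eqref{IBP} and monotonicity in $u$ give
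\[
\E^k[X_1\cdot n_1]=\E^k\tr\big(q(1)\nabla_x^2\Psi_{k-1}\big)+\tr\big(q(1)\E^kn_1\sq\big)-\int_0^1\tr\big(q(u)\E^kn_u\sq\big)du\ge-\tr\big(q(1)\chi^{-1}\big),
\]
where $q$ is the path of the cascade. Since $\E^k[n_1\cdot\chi n_1]=\E^k[n_1\cdot(G_0-X_1)]$, this bounds $\E^k|n_1|^2$ in terms of $\theta_0$ and $C_0$. Then \eqref{pointwise} bounds $\sup_u\|\hat q(u)\|$. Taking $\ell$ and $\phi$ to be coordinates of $X_1$ in \eqref{IBP} bounds $\E^k|X_1|^2$.

It remains to bound $\bar c$. Under $\E\langle\cdot\rangle_N$, integrate by parts in $A$ the quantity
\[
\int\nabla\Xi\otimes G_0\,d\hat\mu^N=N^{-1}\sum_{j,j'}A^{jj'}\,\nabla\Xi(\omega^j)\otimes\lambda(z_0^{j'}),
\]
using a Lipschitz cutoff to $\|A\|\le3$. The Hamiltonian is differentiated in directions of operator norm at most $CK/N$. By \eqref{gronwall} and \eqref{pert}, the terms in $\rho$ contribute at most $C_K\epsilon$ and the perturbation contributes $o(1)$. Differentiating $\nabla\Xi$ gives $c'\bar V$. Differentiating $F$ gives $(\bar c-c')\bar V-\int_0^1\hat q(u)q(u)\,du$. Therefore
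\[
\Big\|\bar c\,\bar V-\int\nabla\Xi\otimes G_0\,d\mu_l-\int_0^1\hat q(u)q(u)\,du\Big\|\le C_K\epsilon.
\]
By Step 4, we may replace the integral against $\mu_l$ by $\E^k[\nabla\Xi\otimes G_0]$, at a cost $C_K\sqrt\epsilon$. By \eqref{IBP}, this equals $\chi^{-1}\E^k[(G_0-X_1)\otimes G_0]-\mathrm{Id}$, which is already bounded. Since $\bar V\ge\theta_0\,\mathrm{Id}$, the bound on $\bar c$ follows.
\end{proof}

\subsection{Limits of Cascades}\label{s:clo}

\begin{proof}[Proof of Proposition \ref{closure}]
Let $P_l$ be the law of $(z_0,G_0,Y)$ in the $l$th cascade. Let $P_{0,l}$, $\gamma_l$ and $\I_l$ be the corresponding reference law, Gaussian law of $Y$, and functional. By \eqref{minimal},
\begin{equation}\label{compare}
\I_l(P_l)+e_l+\tfrac12\tr\big((\bar c_l-\hat q_l(1))(V-\E^{P_l}\lambda(z_0)\sq)\big)\le\inf\big\{\I_l(P):(z_0,G_0)\sim\kappa\big\}.
\end{equation}
When $(z_0,G_0)\sim\kappa$, we have
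\begin{equation}\label{split}
\Ent(P\|P_{0,l})=\Ent(P\|\kappa\otimes\gamma_l)+\tfrac12\E^P\big[(G_0-X_1)\cdot\chi_l^{-1}(G_0-X_1)\big]+\tfrac12\log\det\chi_l+C(\kappa,\nu),
\end{equation}
with a finite constant. Taking $P=\kappa\otimes\gamma_l$ and using \eqref{coercive} proves (i).

For (ii), pass to a subsequence along which $(q_l,\hat q_l)\to Q$ pointwise. We have $\bar V_l\to V$, so $Q$ is an order parameter. The trace in \eqref{compare} tends to zero.

\emph{Step 1: the upper limit of the right side of \eqref{compare} is at most $\I(P_Q)$.} The function $H_u=H_u(P_Q)$ is nondecreasing, and $\int_0^1u^{-2}H_u\,du<\infty$. So $H_{0+}=0$, and $Y_{0+}$ has the same law under $P_Q$ and $P_0$.

Choose $v_1<\dots<v_r=1$ in $D_Q\cup\{1\}$. Construct a jointly Gaussian coupling of $Y\sim\gamma$ and $Y^l\sim\gamma_l$, with independent blocks, as follows.
\begin{itemize}
\item On $(0,v_1]$, $Y^l$ depends on $Y$ only through $Y_{0+}$, and $Y^l_{v_1}$ is optimally coupled to $Y_{0+}$.
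\item On each $(v_{i-1},v_i]$, the total increments of $Y^l$ and $Y$ are optimally coupled.
\end{itemize}
Then $\limsup_l\E|Y^l_1-Y_1|^2$ tends to $0$ with $v_1$, uniformly in the grid.

Now sample $(z_0,G_0,Y)$ from $P_Q$, and sample $Y^l$ from its conditional law given $Y$ in this coupling. By \eqref{ent}, $Y_1^l-Y_1$ is still small in $L^2$. Let $P'_l$ be the law of $(z_0,G_0,Y^l)$. The data processing inequality gives
\[
\Ent(P'_l\|\kappa\otimes\gamma_l)\le\Ent(P_Q\|\kappa\otimes\gamma),\qquad H_u(P'_l)=0\ \ (u\le v_1),\qquad H_u(P'_l)\le H_{v_i}\ \ (u\le v_i).
\]
Use \eqref{split} and let $l\to\infty$. Then refine the grid, and finally let $v_1\to0$. This proves the claim.

\emph{Step 2: convergence at time $0$.} By Step 1, $\limsup_l\I_l(P_l)\le\I(P_Q)$. So $\Ent(P_l\|P_{0,l})$ is bounded, and \eqref{ent} bounds all second moments of $G_0$ and $Y$. Let $P$ be a limit point of $(P_l)$, on any countable dense set of indices in $D_Q$ together with $1$. Relative entropy is jointly lower semicontinuous, so $\I(P)\le\liminf_l\I_l(P_l)$. As $P$ has marginal $\kappa$, it equals $P_Q$. No term can lose in the limit, and hence
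\[
\Ent(P_l\|P_{0,l})\to\Ent(P_Q\|P_0).
\]

Given $\eta>0$, choose a bounded continuous function $\phi$ of finitely many coordinates that is $\eta$-optimal in the Donsker--Varadhan formula for $\Ent(P_Q\|P_0)$. Let $\tilde P_l\propto e^\phi P_{0,l}$ and $\tilde P\propto e^\phi P_0$. Then
\[
\Ent(P_Q\|\tilde P)\le\eta,\qquad\limsup_l\Ent(P_l\|\tilde P_l)\le\eta.
\]
This has two consequences. First, the entropy inequality shows that $|G_0|^2+|X_1|^2$ is uniformly integrable under $(P_l)$, since $\eta$ is arbitrary.

Second, conditional expectations converge. Let $f(z_0,G_0,X_1)$ be bounded and continuous, and let $u\in D_Q$. Then $\E^{\tilde P_l}[f|\F_u]$ is a ratio of integrals against the independent Gaussian increments after $u$ and against $\nu$. It is a continuous function of finitely many $Y_v$, and it converges locally uniformly to $\E^{\tilde P}[f|\F_u]$. By Pinsker's inequality, removing the tildes costs $O(\sqrt\eta\,\|f\|_\infty)$ in $L^1$.

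Therefore $m_u$ and $n_u$ converge in law, jointly with the other variables and with their second moments, to their counterparts under $P_Q$. As the defects vanish, \eqref{consistent} holds almost everywhere. By monotonicity it holds on all of $D_Q$.

\emph{Step 3: the dynamics.} Along a subsequence, $(\omega,\mathsf y)$ converges in law. In the limit $\omega\sim\mu$. Also $w$ has the law of the noise and is independent of $\mathsf y$, since this is true in every cascade. Put $\Gamma=g-\mathcal L\Pi\Lambda$. We must show that $\Gamma$ is independent of $(\mathsf y,w)$ and has the Gaussian law required in \eqref{Phi}.

Let $e$ be a finite combination of basis vectors of $\HH$. The defects vanish, so along a further subsequence,
\[
\Cov_{0,l}(\langle e,g\rangle,X_u)\to\E[\langle e,\Lambda\rangle m_u]
\]
for all $u$ in a set $D'\subset D_Q$ of full measure. Take a dense sequence $(u_i)$ in $D'$. Decompose orthogonally
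\[
\langle e,\Lambda\rangle=y_0\cdot\lambda(z_0)+\sum_{i=1}^ry_i\cdot m_{u_i}+\zeta,
\]
where $\zeta$ is orthogonal to $\lambda(z_0),m_{u_1},\dots,m_{u_r}$. Put $\ell=\langle e,g\rangle-y_0\cdot G_0-\sum_{i\le r}y_i\cdot X_{u_i}$. Then
\[
\Cov_{0,l}(\ell,\ell)\to\E\zeta^2,\qquad\Cov_{0,l}(\ell,G_0)\to0,\qquad\Cov_{0,l}(\ell,X_u)\to\E[\zeta m_u]\quad(u\in D').
\]
In the $l$th cascade, change $y_0$ by $o(1)$ so that $\Cov_{0,l}(\ell,G_0)=0$ exactly. This removes the term $\nabla\Xi_l$ from \eqref{IBP}.

Let $\phi$ be a bounded continuous function of $(z_0,w,G_0,Y_{u_1},\dots,Y_{u_r})$, with bounded continuous derivatives in $G_0$ and the $X_{u_i}$. Apply \eqref{IBP} to $e^{\mathrm it\ell}\phi$. The variables $\ell$ and $n_u$ are bounded in $L^2$, by \eqref{ent} and regularity. So we may pass to the limit:
\[
\E[\ell e^{\mathrm it\ell}\phi]=\mathrm it\,\E\zeta^2\;\E[e^{\mathrm it\ell}\phi]-\int_0^1\E[\zeta m_u]\cdot\E[n_ue^{\mathrm it\ell}\phi]\,du.
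\]
Let $r\to\infty$ with $\phi$ fixed. Then $\zeta\to(1-\Pi)\langle e,\Lambda\rangle$ and $\ell\to\langle e,\Gamma\rangle$ in $L^2$, and the integral tends to zero. Solving the resulting differential equation in $t$ gives
\[
\E\big[e^{\mathrm it\langle e,\Gamma\rangle}\phi\big]=\exp\Big(-\tfrac12t^2\,\E\big[((1-\Pi)\langle e,\Lambda\rangle)^2\big]\Big)\,\E\phi.
\]
The limit is thus a fixed point of $\Phi_Q$, and $\mu=\xi_Q$.
\end{proof}

\subsection{The Constrained System}\label{s:con}

Lebesgue measure on $\R^{MN}$ equals $\exp(N\int U\,d\hat\mu^N)\,\nu_*^{\otimes N}$. By Lemma \ref{profile}, almost surely along the subsequence of any profile,
\begin{equation}\label{volume}
\mathsf v(\delta')\le\liminf_NN^{-1}\log Z^N_{\mathbf J}(\delta)\le\limsup_NN^{-1}\log Z^N_{\mathbf J}(\delta)\le\mathsf v(\delta)\qquad(0\le\delta'<\delta).
\end{equation}
In particular (A3) gives $\mathsf v(\delta)\ge-L$ for all $\delta>0$.

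\begin{proof}[Proof of Lemma \ref{window}]
Fix a profile, $\delta\in(0,1)$ and $K\ge2$. Define the upper semicontinuous functional
\[
F(\mu)=\int U\,d\mu-K\big(d_W(\mu_0,\kappa)-\delta\big)_+,
\]
with value $-\infty$ if the distance is infinite. Let $\mu$ be any maximizer of $\s+F$, and put $d=d_W(\mu_0,\kappa)$. The maximum is at least $-L$. We will show that $d\le\delta$ when $K$ is large.

We first approximate $F$ by smooth functionals. Choose bounded $1$-Lipschitz potentials $\phi_1=0,\phi_2,\dots$ that vanish at the origin and satisfy $d_W(\cdot,\kappa)=\sup_i\int\phi_i\,d(\cdot-\kappa)$. For each $l$, let $\phi_0=|z_0|\wedge R_l$, where $R_l=l+\max_{1\le i\le l}\|\phi_i\|_\infty$. Let $U_l$ be $U$ with $|z_0|$ replaced by $\phi_0$. For a measure $\mu'$, put $y_i=\int\phi_i\,d(\mu'_0-\kappa)$ and
\[
d_l(\mu')=\max_{0\le i\le l}y_i,\qquad F_l(\mu')=\int U_l\,d\mu'-\frac Kl\log\Big(1+\sum_{i=0}^le^{l(y_i-\delta)}\Big).
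\]
Then $F_l\to F$ pointwise, and $F_l\le C-d_l$ with $C$ independent of $K$ and $\delta$.

Suppose that $\mu'_l\to\mu'$ with $d_l(\mu'_l)$ bounded. Then $\int\phi_0\,d\mu'_l$ is bounded, so $\int U_l\,d\mu'_l\to\int U\,d\mu'$. Also $\liminf_ld_l(\mu'_l)\ge d_W(\mu'_0,\kappa)$. As $-\s$ is a good rate function, it follows that $\max(\s+F_l)\to\max(\s+F)$.

Choose positive $\epsilon_l\to0$ with $\max(\s+F_l)-(\s+F_l)(\mu)\le\epsilon_l^2$. Let $\mu_l$ maximize $\s+F_l-\epsilon_l\rho(\cdot,\mu)$. Then $\rho(\mu_l,\mu)\le\epsilon_l$. For large $l$ we have $\s(\mu_l)\ge-L'$ and $d_l(\mu_l)\le L'$, where $L'=L+C+1$. The derivative of $F_l$ at $\mu_l$ is
\[
\Xi_l=U_l-K\sum_ip_i\phi_i,\qquad p_i\ge0,\qquad t_l:=\sum_ip_i\le1.
\]
So $|\nabla\Xi_l|\le K$ and $|\Xi_l(z_0,0)|\le C+(K+1)\phi_0$. Proposition \ref{cavity} applies, with $B$ independent of $K$, $\delta$ and the profile.

The weights $p_i$ are proportional to $e^{ly_i}$, so $\sum_ip_iy_i\ge t_ld_l(\mu_l)-o(1)$. The resulting cascades therefore satisfy
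\begin{equation}\label{push}
\liminf_le_l\ge-d+Kd\,\liminf_lt_l.
\end{equation}
If $d>\delta$, then $t_l\to1$, and Proposition \ref{closure}(i) gives $(K-1)\delta\le C_1$. We may assume $C_1\ge0$, and we now take $K=2+C_1/\delta$. Then $d\le\delta$, so $\max(\s+F)=\mathsf v(\delta)$. Consequently
\[
0\le\mathsf v(\delta')-\mathsf v(\delta)\le(2+C_1/\delta)(\delta'-\delta)\qquad(\delta'\ge\delta),
\]
which proves continuity.

Moreover, every maximizer in the definition of $\mathsf v(\delta)$ also maximizes $\s+F$. By \eqref{push}, it is the limit of a $B$-regular sequence with $\liminf_le_l\ge-\delta$. The second assertion follows from a diagonal argument and Proposition \ref{closure}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
For any bounded sequence of tolerances, the $(z_0,w)$-marginals of $\hat\mu^N$ are almost surely tight. So $(\hat\mu^N)$ is relatively compact in $\mathcal P(\mathcal E)$.

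For an open set $\mathcal O$, the event that $\hat\mu^N\in\mathcal O$ and $\mathbb P(\hat\mu^N\in\mathcal O\mid\mathbf J)<N^{-2}$ has probability at most $N^{-2}$. Apply the Borel--Cantelli lemma over a countable base, and then the large deviation upper bound. We find that almost surely, whenever $\hat\mu^N\to\mu$ along the subsequence of a profile,
\begin{equation}\label{limitpoint}
\tilde\s(\mu)\ge\limsup_NN^{-1}\log Z^N_{\mathbf J}(\delta_N).
\end{equation}

First fix $i\ge4$ and let $\delta_N\in[1/i,1/4]$ be arbitrary. The volumes are eventually positive, by \eqref{volume}. Every subsequence has a further one that carries a profile and along which $\delta_N\to\delta$ and $\hat\mu^N\to\mu$. By \eqref{volume} and the continuity of $\mathsf v$, the right side of \eqref{limitpoint} equals $\mathsf v(\delta)$. So $\mu\in\mathcal N_\delta$. This proves that $\operatorname{dist}(\hat\mu^N,\mathcal N_{2\delta_N})\to0$ almost surely.

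This holds in particular when networks of different sizes are independent. Write $\mathbb P_\delta$ for the law with tolerance $\delta$. The second Borel--Cantelli lemma gives
\[
\sum_N\ \sup_{\delta\in[1/i,1/4]}\mathbb P_\delta\Big(Z^N_{\mathbf J}(\delta)=0\ \text{ or }\ \operatorname{dist}(\hat\mu^N,\mathcal N_{2\delta})>1/i\Big)<\infty.
\]
Choose increasing $N_i$ so that the tail of this series from $N_i$ is at most $2^{-i}$. Put $\delta^*_N=1/i$ for $N_i\le N<N_{i+1}$.

If $\delta_N^*\le\delta_N\to0$, then almost surely the volumes are eventually positive and $\operatorname{dist}(\hat\mu^N,\mathcal N_{2\delta_N})\to0$. Lemma \ref{window} identifies the limit points in $\mathcal P(\mathcal E)$. Lemma \ref{upgrade} in the Appendix gives convergence in the stated topology.
\end{proof}

\subsection{Weak Constraints}\label{s:weak}

\begin{proof}[Proof of Theorem \ref{weak}]
For each $z$, the function $e^{\psi(z,\cdot)}$ integrates to $1$ against $\mathcal N(0,V)$, at least on the support of $\nu$. Normalizing $\psi$ elsewhere, we get $|\psi(z,g)|\le C\epsilon_0(1+|g|)$. Thus (A2) holds. In Steps 1 and 2, cascades and profiles are taken for $\nu=\kappa^{(1)}$.

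\emph{Step 1: a one-level cascade with marginal $\kappa$.} Let $\bar\lambda=\E^\nu\lambda(z)$. By (A1) there is $r<1$ with $\bar\lambda\sq<rV$. We measure derivatives in $x$ and $g$ using the norm $|V^{-1/2}\cdot|$. Let $\eta$ be a multiple of $\epsilon_0$ such that the derivatives of $\psi$ are bounded by $(1-r)\eta/2$.

Consider triples $(q,\hat q,\Psi)$ with $0\le q\le rV$ and $0\le\hat q\le\eta^2V^{-1}$. We require that $\Psi(0,0)=0$, that $\Psi(x,h)$ is $\sqrt M\|\lambda\|_\infty$-Lipschitz in $h$, and that its weak $x$-derivatives of orders one to four are bounded by $\eta$. These triples form a convex set, compact under locally uniform convergence.

Let $X,h,G_0-X$ be independent centered Gaussians with covariances $q,\hat q,V-q$. Define
\begin{align*}
\tilde\Xi(z,g)&=\psi(z,g)-\log\E\big[e^{h\cdot\lambda(z)-\Psi(X,h)}\mid G_0=g\big],\\
\Psi^+(x,h)&=\log\int\E\big[e^{\tilde\Xi(z,G_0)}\mid X=x\big]e^{h\cdot\lambda(z)}\,\nu(dz).
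\end{align*}
Map the triple to
\[
\big(\E[\nabla_h\Psi^+(X,h)\sq],\ \E[\nabla_x\Psi^+(X,h)\sq],\ \Psi^+-\Psi^+(0,0)\big).
\]

Given $G_0=g$, the variable $X$ is $qV^{-1}g$ plus a fixed Gaussian, and $qV^{-1}$ has norm at most $r$. A derivative of the logarithm of an exponential average is an averaged derivative of the exponent, plus products of at least two such derivatives. So the derivatives of orders one to four of $\tilde\Xi$ in $g$, and then of $\Psi^+$ in $x$, are at most
\[
(1-r)\eta/2+r\eta+C\eta^2\le\eta
\]
for small $\eta$. Also $|\tilde\Xi(z,g)|\le C\eta(1+|g|)$, and $h$ is $O(\eta)$ in $L^2$. Hence
\begin{equation}\label{mclose}
\|\nabla_h\Psi^+(X,h)-\bar\lambda\|_{L^2}\le C\eta.
\end{equation}
For small $\eta$ the map therefore preserves the set. It is continuous, so it has a fixed point by the Schauder--Tychonoff theorem.

At the fixed point, $e^{\tilde\Xi+h\cdot\lambda(z_0)-\Psi^+(X,h)}$ is the density of a one-level cascade. By the definition of $\tilde\Xi$, its $(z_0,G_0)$-marginal is proportional to $\kappa$, and hence equal to $\kappa$. It has $m=\nabla_h\Psi^+$, $q=\E m\sq$ and $\hat q=\E n\sq$. Call this constant order parameter $Q^*$, and put
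\[
\bar c=\E^\kappa\big[\nabla^2\tilde\Xi+(\nabla\tilde\Xi)\sq\big],\qquad\Xi=\tilde\Xi-\tfrac12\lambda(z_0)\cdot(\bar c-\hat q)\lambda(z_0).
\]

\emph{Step 2: contraction.} For cascades with potential $\Xi$ and $k$ levels, consider the map
\[
\mathcal T:\ (q,\bar V;\ \hat q,\bar c)\mapsto\big(\E m_u\sq,\ \E\lambda(z_0)\sq;\ \E n_u\sq,\ \E[\nabla^2\Xi+(\nabla\Xi)\sq]\big).
\]
Step 1 gives a fixed point for every $k$, with zero increments. For two sets of parameters, put
\[
d=\|q-q'\|_{L^1}+\|\bar V-\bar V'\|,\qquad\hat d=\|\hat q-\hat q'\|_{L^1}+\|\bar c-\bar c'\|.
\]
Multiply \eqref{RPC} by arbitrary signs depending on $i$ and sum over $i$. Interpolate linearly between the two sets of parameters on the left side. Gaussian integration by parts writes the derivative as a sum of boundedly many terms. Each is the average of a bounded function times one of the following:
\begin{itemize}
\item an entry of $\bar V-\bar V'$ or $\bar c-\bar c'$;
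\item an entry of $q-q'$ or $\hat q-\hat q'$ at the branching level of two samples, which is uniformly distributed by \eqref{RPC}.
\end{itemize}
The diagonal term in $\hat q(1)-\hat q'(1)$ is cancelled by the one in $\tilde\Xi$.

Terms with $q-q'$ or $\bar V-\bar V'$ arise from differentiation in $G_0$, so they contain a derivative of $\Xi$. For the last two components of $\mathcal T$, every term contains one. The distances between the images therefore satisfy
\[
d^+\le C(\eta d+\hat d),\qquad\hat d^+\le C\eta(d+\hat d),
\]
uniformly in $k$. For small $\eta$, the map $\mathcal T$ contracts $d+\eta^{-1/2}\hat d$ by a factor $1/2$.

Now let $\s$ be any profile, let $F(\mu)=\int\Xi\,d\mu$, and let $\mu$ maximize $\s+F$. Apply Proposition \ref{cavity} with $F_l=F$ and $\mu_l=\mu$. The resulting parameters are moved only $o(1)$ by $\mathcal T$, so they converge to the fixed point of Step 1. The same interpolation, applied to smooth test functions, gives $\mu_0=\kappa$. Then $e_l\to0$. By Proposition \ref{closure}(ii) and Lemma \ref{jump}, $Q^*$ is consistent and $\mu=\xi:=\xi_{Q^*}$.

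\emph{Step 3: the uniform initial law.} By Step 2, for every profile $\xi$ is the unique maximizer of $\s+F$. Hence it is the unique maximizer of $\s$ subject to $\mu_0=\kappa$. Let $\mathsf h$ be the differential entropy of $\nu$. On that set, Lemma \ref{profile}(ii) gives $\tilde\s=\s+\mathsf h$ along any common subsequence. By Varadhan's lemma, $\tilde\s(\xi)$ is the limit along this subsequence of the bounded non-random sequence
\[
\mathsf z_N=\bar\varphi_N(F)-\int\Xi\,d\kappa+\mathsf h.
\]
So \eqref{volume} gives $\liminf_N(N^{-1}\log Z^N_{\mathbf J}(\delta)-\mathsf z_N)\ge0$ almost surely, for every $\delta>0$. This proves (A3).

The Borel--Cantelli argument of Section \ref{s:con} gives a sequence $\delta^*_N\to0$ for which the same bound holds. By monotonicity it holds for all $\delta_N\ge\delta_N^*$. If also $\delta_N\to0$, any limit point $\mu$ of $\hat\mu^N$ has $\mu_0=\kappa$. By \eqref{limitpoint}, it satisfies $\tilde\s(\mu)\ge\tilde\s(\xi)$ for some profile. Hence $\mu=\xi$, and Lemma \ref{upgrade} completes the proof.
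\end{proof}

\appendix
\section{Bounding Fluctuations of the Fields}

\begin{lemma}\label{upgrade}
Let $\delta_N\to0$. Almost surely, every subsequence of $(\hat\mu^N)$ that converges in $\mathcal P(\mathcal E)$ also converges for $d_W$ in $\mathcal P(\mathcal C([0,T],\R^M)^2)$.
\end{lemma}

\begin{proof}
Condition on the initial state and on $A$, with $\|A\|\le3$, and consider one of the $M$ coordinates. By It\^o's formula and (A1),
\[
dG_t=\mathsf b_t\,dt+d\mathsf M_t,\qquad|\mathsf b_t|\le C\sqrt N,\qquad d\mathsf M_t=\sigma_tA\operatorname{diag}(\lambda'(z_t))\,dW_t.
\]
For each $j$, choose a sign and a dyadic subinterval of $[0,T]$ of generation $n$. The sum over $j$ of the signed increments of $\mathsf M^j$ is a stochastic integral with quadratic variation at most $CN2^{-n}$. There are $2^{(n+1)N}$ such choices. By the exponential martingale inequality,
\[
\mathbb P\Big(N^{-1}\sum_j\max_i\big|\mathsf M^j_{(i+1)T2^{-n}}-\mathsf M^j_{iT2^{-n}}\big|>C\sqrt{(n+1)2^{-n}}\Big)\le e^{-(n+1)N}.
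\]
Let $[\cdot]$ be the $\frac14$-H\"older seminorm. Sum these bounds with weights $2^{n/4}$, and treat the drift by the Cauchy--Schwarz inequality. Almost surely, $N^{-1}\sum_j[G^j]\le C$ for large $N$.

The $z_0$-marginals converge for $d_W$. The empirical second moments of $w$ and $g$ are almost surely bounded. So weak convergence on $\mathcal E$ implies $d_W$-convergence on $\mathcal E$. Finally, $\|f\|_\infty\le\eta[f]+C_\eta\|f\|_{L^2}$ for every $\eta>0$. The subsequence is therefore Cauchy for $d_W$ with the supremum norm.
\end{proof}

\end{document}
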